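# A SHORT PROOF OF THE LIFTING THEOREM FOR SUBMODULAR UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f:\mathbb R\to\mathbb R$ be concave, and consider the mixed 0-1 set defined by $w\le f(ax)$. For strictly concave, increasing, differentiable $f$, Ahmed and Atamtürk proved that two lifting problems for this set have greedy solutions, and that the concave envelopes of the lifting functions strengthen the standard submodular inequalities. Shi, Prokopyev, and Zeng later showed that the lifting functions themselves are subadditive and yield facets.

We give a short, self-contained proof of these results. One inequality, proved with one supporting line of $f$, contains the optimality of the greedy solution, the subadditivity of the lifting function, and the validity of the lifted inequality. It requires only concavity. Strict concavity and differentiability are used for the explicit formula of the envelopes, and strict concavity for cutting off fractional extreme points.

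*Keywords:* Submodular function maximization, sequence-independent lifting, greedy algorithm, majorization, polyhedra.

## 1. INTRODUCTION

Let $N$ be a finite set, let $a\in\mathbb R^N$, and let $f:\mathbb R\to\mathbb R$ be concave. Writing $a(S):=\sum_{i\in S}a_i$, define
$$h(S):=f(a(S)),\qquad S\subseteq N.$$
Such functions describe diminishing returns in capital budgeting, facility location, and auctions [1]. Their maximization by integer programming rests on valid inequalities for
$$F:=\left\{(x,w)\in\{0,1\}^N\times\mathbb R:\ w\le f(ax)\right\}.$$
The classical ones are the two families of submodular inequalities of Nemhauser and Wolsey [7].

**The lifting theorem.** Ahmed and Atamtürk [1] strengthen both families by sequence-independent lifting [2, 3, 9]. They assume that $f$ is strictly concave, increasing, and differentiable. Their main result, Propositions 5–14 of [1], says the following for each family.

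1. A greedy algorithm solves the lifting problem.
2. The concave upper envelope of the lifting function has an explicit formula and is subadditive.
3. The inequality lifted with this envelope is valid and implies the corresponding submodular inequality. It defines a facet if the envelope equals the lifting function at the lifted weights.
4. The lifted inequalities cut off every fractional extreme point of the continuous relaxation of $F$.

Their proof uses three exchange arguments for each greedy algorithm. It obtains the envelope from the optimality conditions of a parametric convex program, and it establishes the implication in the third statement by comparing derivatives.

**Later work.** The lifting functions are described in [1] as not subadditive. Shi, Prokopyev, and Zeng [8] prove that they are, and so obtain two families of facets that dominate the inequalities of [1]. Yu and Ahmed [10] add a knapsack constraint to $F$. Li et al. [6] treat bounded integer variables and arbitrary concave $f$, and recover the inequalities of [8] by lifting in two phases. They first solve the lifting problems, or relaxations of them, and then prove that the resulting formulas are subadditive.

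**The present proof.** We prove all four statements, together with the sharpening in [8]. These results belong to the authors cited, and our contribution is the argument. We compare an arbitrary solution with $n$ greedy solutions at once (Proposition 1). The case $n=1$ is greedy optimality, the case $n=2$ is subadditivity, and the general case is the lifted inequality. The comparison consists of pairing the entries of two lists. It needs no exchange argument, no optimality conditions, and no general theorem on lifting.

Section 2 proves an elementary inequality for concave functions. Section 3 derives the first family of lifted inequalities from it and obtains the second by symmetry. Section 4 concludes.

## 2. PRELIMINARIES

As in [1], we take $a>\mathbf 0$. Variables with $a_i=0$ can be omitted, those with $a_i<0$ can be complemented, and a constant added to $ax$ can be absorbed into $f$. Unless more is stated, $f$ is only assumed to be concave. The polyhedron $\operatorname{conv}(F)$ has full dimension $|N|+1$. We write $\operatorname{relax}(F)$ for the set obtained from $F$ by allowing $x\in[0,1]^N$.

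**Lemma 1.** *Let $\varphi:\mathbb R\to\mathbb R$ be concave with $\varphi(0)=0$, and let $p>q\ge0$. Suppose that the real numbers $u_1\ge\dots\ge u_p$ and $v_1,\dots,v_q$ satisfy $u_i\le v_i$ for $i\le q$ and $u_i\ge0$ for $i>q+1$. Then*
$$\varphi\Big(\sum_{i=1}^p u_i-\sum_{i=1}^q v_i\Big)\le\sum_{i=1}^p\varphi(u_i)-\sum_{i=1}^q\varphi(v_i).\tag{1}$$

*Proof.* Linear functions satisfy (1) with equality. We may therefore replace $\varphi(t)$ by $\varphi(t)-\lambda t$, where $\lambda$ is the slope of a supporting line at $u_{q+1}$. Now $\varphi$ is nondecreasing to the left of $u_{q+1}$ and nonincreasing to its right. Hence the left side of (1) is at most $\varphi(u_{q+1})$. The right side is at least $\varphi(u_{q+1})$, because $\varphi(u_i)\ge\varphi(v_i)$ for $i\le q$ and $\varphi(u_i)\ge\varphi(0)=0$ for $i>q+1$. $\square$

Lemma 1 is a special case of the majorization inequality of Hardy, Littlewood, and Pólya [4] and Karamata [5]. A related device, separating two groups of increments by a single slope, appears in [6, Lemma 2.2].

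## 3. VALID INEQUALITIES

**3.1. Submodular inequalities.** For $i\notin S$ put $\rho_i(S):=h(S\cup i)-h(S)$. The inequalities to be strengthened are
$$w\le h(S)-\sum_{i\in S}\rho_i(N\setminus i)(1-x_i)+\sum_{i\in N\setminus S}\rho_i(S)x_i,\tag{2}$$
$$w\le h(S)-\sum_{i\in S}\rho_i(S\setminus i)(1-x_i)+\sum_{i\in N\setminus S}\rho_i(\emptyset)x_i,\tag{3}$$
for $S\subseteq N$. We do not use their validity. Implications between inequalities are understood for $x\in[0,1]^N$.

**3.2. Inequalities from fixing the variables in $S$ to one.** Fix $S\subseteq N$ and let
$$\varphi(t):=f(a(S)+t)-f(a(S)).$$
Then $\varphi$ is concave, $\varphi(0)=0$, and $\rho_i(S)=\varphi(a_i)$ for $i\notin S$. After $w$ is eliminated, the lifting problem of [1] for the inequality $w\le h(S)+\sum_{i\notin S}\rho_i(S)x_i$ reads
$$\zeta(\delta):=\max_{T\subseteq N\setminus S}\Big\{\varphi(a(T)+\delta)-\sum_{i\in T}\varphi(a_i)\Big\},\qquad\delta\le0.\tag{4}$$

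Number the elements of $N\setminus S$ as $1,\dots,m$ with $a_1\ge\dots\ge a_m$, and put $A_k:=a_1+\dots+a_k$. If $S=N$, we take $m=1$ and use a dummy item of weight $a_1=0$, which has no variable and does not affect (4).

The *greedy solution* is $T=\{1,\dots,k(\delta)\}$, where $k(\delta)$ is the least $k\in\{1,\dots,m\}$ with $A_k+\delta\ge0$, or $m$ if there is none. Its value is
$$G(\delta):=\varphi(A_k+\delta)-\sum_{i=1}^k\varphi(a_i),\qquad k=k(\delta).\tag{5}$$
In particular $G(0)=0$, which is also the value of $T=\emptyset$ at $\delta=0$.

**Proposition 1.** *For every $T\subseteq N\setminus S$, every $n\ge1$, and all $\delta_1,\dots,\delta_n\le0$,*
$$\varphi\Big(a(T)+\sum_{j=1}^n\delta_j\Big)-\sum_{i\in T}\varphi(a_i)\le\sum_{j=1}^nG(\delta_j).\tag{6}$$

*Proof.* Let $k_j:=k(\delta_j)$ and $r_j:=A_{k_j}+\delta_j$. By the greedy rule, $r_j\le a_{k_j}$, and $r_j\ge0$ unless $k_j=m$. Reorder the $\delta_j$ so that $k:=k_1$ is the largest $k_j$. Form two lists.

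- The list $v$ consists of the $n$ blocks $(a_1,\dots,a_{k_j})$. It has $q:=\sum_jk_j$ entries, all at least $a_k$.
- The list $u$ consists of $r_1,\dots,r_n$ and the $a_i$ with $i\in T$. If it has fewer than $q+1$ entries, pad it with zeros to that length. Sort it in nonincreasing order.

For these lists, (1) is exactly (6). It remains to check the two hypotheses of Lemma 1.

First consider the entries of $u$ that exceed $a_k$. If $a_i>a_k$, then $i<k$, and we pair $a_i$ with its copy in block 1. If $r_j>a_k$, then $j\ne1$, and we pair $r_j$ with the entry $a_{k_j}\ge r_j$ of block $j$. No position of $v$ is used twice. Every other entry of $u$ is at most $a_k$, hence at most every entry of $v$. The paired entries come first in $u$, so $v$ can be ordered to give $u_i\le v_i$ for all $i\le q$.

Second, if $u$ has a negative entry, then $k=m$, and so $q+1\ge m+n\ge|T|+n$. In that case $u$ has exactly $q+1$ entries. Thus $u_i\ge0$ whenever $i>q+1$. $\square$

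For example, take weights $(5,4,2)$, $T=\{1,3\}$, $\delta_1=-8$, and $\delta_2=-0.5$. The blocks are $(5,4)$ and $(5)$, and $u=(5,\,4.5,\,2,\,1)$. We order $v$ as $(5,5,4)$ and take the supporting line at $u_4=1$.

**Corollary 1.** *The greedy solution is optimal for (4); that is, $\zeta=G$. Moreover, $\zeta$ is subadditive on $\mathbb R_-$.*

*Proof.* Maximize the left side of (6) over $T$, first for $n=1$ and then for $n=2$. $\square$

**Corollary 2.** *The inequality*
$$w\le h(S)+\sum_{i\in S}\zeta(-a_i)(1-x_i)+\sum_{i\in N\setminus S}\rho_i(S)x_i\tag{7}$$
*is valid for $F$ and defines a facet of $\operatorname{conv}(F)$.*

*Proof.* Given $(x,w)\in F$, let $T=\{i\in N\setminus S:x_i=1\}$. Let the $\delta_j$ be the numbers $-a_i$ with $i\in S$ and $x_i=0$, or the single number $0$ if there are none. The first term of (6) is then $f(ax)-h(S)$, so (6) gives (7).

Equality holds in (7) when $w=f(ax)$ and $x$ is the incidence vector of one of the sets
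$$S,\qquad S\cup i\quad(i\in N\setminus S),\qquad(S\setminus i)\cup\{1,\dots,k(-a_i)\}\quad(i\in S).$$
The vectors of the first two kinds are affinely independent, and each $i\in S$ is missing only from its own set of the third kind. Hence all $|N|+1$ points are affinely independent. $\square$

We turn to the inequality of [1]. Let $\gamma$ be the concave upper envelope of $\zeta$, that is, the pointwise infimum of the concave functions that majorize $\zeta$ on $\mathbb R_-$.

**Proposition 2.** *The function $\gamma$ is finite and subadditive on $\mathbb R_-$. The inequality*
$$w\le h(S)+\sum_{i\in S}\gamma(-a_i)(1-x_i)+\sum_{i\in N\setminus S}\rho_i(S)x_i\tag{8}$$
*is valid for $F$ and implies (2). It defines a facet of $\operatorname{conv}(F)$ if $\gamma(-a_i)=\zeta(-a_i)$ for all $i\in S$.*

*Proof.* Since $\zeta(0)=0$, we have $\varphi(a(T))\le\sum_{i\in T}\varphi(a_i)$. The value of $T$ in (4) is therefore at most
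$$\varphi(a(T)+\delta)-\varphi(a(T))\le\varphi(A_m+\delta)-\varphi(A_m)=:\hat\gamma(\delta),$$
where we used concavity, $a(T)\le A_m$, and $\delta\le0$. As $\hat\gamma$ is concave,
$$\zeta\le\gamma\le\hat\gamma.$$
Since $\hat\gamma(-a_i)=-\rho_i(N\setminus i)$, inequality (7) implies (8), and (8) implies (2). Under the stated facet condition, (8) coincides with (7).

Finally, $\gamma$ is concave with $\gamma(0)=0$. Thus $\gamma(t\delta)+\gamma((1-t)\delta)\ge t\gamma(\delta)+(1-t)\gamma(\delta)=\gamma(\delta)$ for $0\le t\le1$, which is subadditivity. $\square$

The envelope is obtained by bridging each corner of $\zeta$ with a common tangent of the two adjacent arcs.

**Proposition 3.** *Let $f$ be strictly concave and differentiable. For $k=2,\dots,m$, put $\lambda_k:=\rho_k(S)/a_k$, let $\mu_k\in(0,a_k)$ solve $\varphi'(\mu_k)=\lambda_k$, and let $I_k:=[\mu_k-A_k,\ \mu_k-A_{k-1}]$. Then*
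$$\gamma(\delta)=\begin{cases}\zeta(\mu_k-A_{k-1})-\lambda_k(\mu_k-A_{k-1}-\delta),&\text{if }\delta\in I_k,\ 2\le k\le m,\\ \zeta(\delta),&\text{otherwise.}\end{cases}\tag{9}$$

*Proof.* The point $\mu_k$ exists by the mean value theorem and is unique by strict concavity. Since $\varphi(t)/t$ decreases for $t>0$, we have $\lambda_{k+1}\ge\lambda_k$ and so $\mu_{k+1}\le\mu_k$. The intervals $I_k$ therefore have disjoint interiors.

By (5), $\zeta$ is continuous and consists of $m$ differentiable concave arcs, with arcs $k$ and $k-1$ meeting at $-A_{k-1}$. Because $0<\mu_k<a_k\le a_{k-1}$, the left end of $I_k$ lies inside arc $k$ and the right end inside arc $k-1$. At both ends $\zeta'=\varphi'(\mu_k)=\lambda_k$. The interval has length $a_k$, and $\zeta$ changes across it by $\varphi(a_k)=\lambda_ka_k$. So the chord of $\zeta$ over $I_k$ is tangent to both arcs, and hence lies above them.

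The right side of (9) replaces $\zeta$ by these chords. It majorizes $\zeta$, and it is concave because it is differentiable and piecewise concave. Every concave majorant of $\zeta$ lies above the chords, so this one is the least. $\square$

**Remark.** For increasing $f$ and $g=f^{-1}$, we have $\mu_k=g\big((g')^{-1}(a_k/\rho_k(S))\big)-a(S)$, which is the expression in [1]. The formula displayed there also lists a linear piece for $k=1$. That piece must be omitted, since it would give $\gamma(0)>0$. The proof in [1] likewise takes $\gamma=\zeta$ on $[\mu_1-A_1,0]$. The same applies to $\omega$ below.

**Proposition 4.** *If $f$ is strictly concave, every extreme point $(x,w)$ of $\operatorname{relax}(F)$ with $x\notin\{0,1\}^N$ violates (8) for some $S$.*

*Proof.* We have $w=f(ax)$, since otherwise $w$ could be moved in both directions. There is only one fractional coordinate $x_k$, since two could be moved in both directions with $ax$ fixed. For $S=\{i:x_i=1\}$, the right side of (8) equals
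$$(1-x_k)f(a(S))+x_kf(a(S)+a_k)<f(a(S)+a_kx_k)=w.\qquad\square$$

**3.3. Inequalities from fixing the variables outside $S$ to zero.** The second lifting function of [1] is
$$\xi(\delta):=\max_{T\subseteq S}\Big\{f(a(S)-a(T)+\delta)+\sum_{i\in T}\rho_i(S\setminus i)-h(S)\Big\},\qquad\delta\ge0.\tag{10}$$
Let $\omega$ be its concave upper envelope on $\mathbb R_+$. The associated inequality is
$$w\le h(S)-\sum_{i\in S}\rho_i(S\setminus i)(1-x_i)+\sum_{i\in N\setminus S}\omega(a_i)x_i.\tag{11}$$
This time number the elements of $S$ as $1,\dots,m$ with $a_1\ge\dots\ge a_m$, and define $A_k$ as before. If $S=\emptyset$, use a dummy item whose weight and marginal value are zero.

**Proposition 5.** *The following statements hold.*

1. *The maximum in (10) is attained at $T=\{1,\dots,k\}$, where $k$ is the least index with $A_k\ge\delta$, or $m$ if there is none. Both $\xi$ and $\omega$ are subadditive on $\mathbb R_+$.*
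2. *Inequality (11) is valid for $F$ and implies (3). With $\xi$ in place of $\omega$, it remains valid and defines a facet of $\operatorname{conv}(F)$. In particular, (11) defines a facet if $\omega(a_i)=\xi(a_i)$ for all $i\in N\setminus S$.*
3. *Let $f$ be strictly concave and differentiable. For $k=2,\dots,m$, let $\nu_k\in(0,a_k)$ solve $f'(a(S)-\nu_k)=\rho_k(S\setminus k)/a_k$. Then*
$$\omega(\delta)=\xi(A_k-\nu_k)-\frac{\rho_k(S\setminus k)}{a_k}(A_k-\nu_k-\delta)\quad\text{for }A_{k-1}-\nu_k\le\delta\le A_k-\nu_k,$$
*and $\omega=\xi$ outside these intervals.*
4. *If $f$ is strictly concave, every extreme point of $\operatorname{relax}(F)$ with $x\notin\{0,1\}^N$ violates (11) for some $S$.*

*Proof.* The results of Section 3.2 do not require $f$ to be increasing, so they apply to
$$\tilde f(t):=f(a(N)-t),\qquad\tilde x:=\mathbf 1-x,\qquad\tilde S:=N\setminus S.$$
This substitution preserves concavity, strict concavity, and differentiability. Since $\tilde f(a\tilde x)=f(ax)$, it maps $F$ and $\operatorname{relax}(F)$ affinely and bijectively onto the corresponding sets for $\tilde f$. Marking the new objects by a tilde, we have $\tilde h(R)=h(N\setminus R)$ and $\tilde\varphi(t)=f(a(S)-t)-h(S)$. Consequently
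$$\tilde\rho_i(\tilde S)=-\rho_i(S\setminus i)\quad(i\in S),\qquad\tilde\rho_i(N\setminus i)=-\rho_i(\emptyset)\quad(i\in N\setminus S),$$
$$\tilde\zeta(-\delta)=\xi(\delta),\qquad\tilde\gamma(-\delta)=\omega(\delta).$$
Thus (2), (4), and (8) become (3), (10), and (11). In statement 3 we have $\tilde\mu_k=\nu_k$, and the formula is the reflected chord over $I_k$. The four statements are now Corollaries 1 and 2 and Propositions 2–4. $\square$

## 4. CONCLUDING REMARKS

Greedy optimality, subadditivity, and validity of the lifted inequalities are all instances of (6). The greedy rule enters its proof through three facts: the largest weights are taken first, the residual $A_k+\delta$ never exceeds the last weight taken, and the residual is negative only when all weights have been taken. The inequalities of Ahmed and Atamtürk then lie between the exactly lifted inequalities and the submodular ones because $\zeta\le\gamma\le\hat\gamma$. We have not treated the constrained sets of [8, 10] or the general integer sets of [6].

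## REFERENCES

[1] S. Ahmed and A. Atamtürk. Maximizing a class of submodular utility functions. *Mathematical Programming*, 128:149–169, 2011. Numbering and formulas refer to BCOL Research Report 08.02, July 2009.

[2] A. Atamtürk. Sequence independent lifting for mixed-integer programming. *Operations Research*, 52:487–490, 2004.

[3] Z. Gu, G. L. Nemhauser, and M. W. P. Savelsbergh. Sequence independent lifting in mixed integer programming. *Journal of Combinatorial Optimization*, 4:109–129, 2000.

[4] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, Cambridge, 1934.

[5] J. Karamata. Sur une inégalité relative aux fonctions convexes. *Publications Mathématiques de l'Université de Belgrade*, 1:145–148, 1932.

[6] K. Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

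[7] G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. John Wiley and Sons, New York, 1988.

[8] X. Shi, O. A. Prokopyev, and B. Zeng. Sequence independent lifting for a set of submodular maximization problems. *Mathematical Programming*, 196:69–114, 2022. Our description follows its abstract and the account in [6]; we have not consulted its proofs.

[9] L. A. Wolsey. Valid inequalities and superadditivity for 0/1 integer programs. *Mathematics of Operations Research*, 2:66–77, 1977.

[10] J. Yu and S. Ahmed. Maximizing a class of submodular utility functions with constraints. *Mathematical Programming*, 162:145–164, 2017.
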